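# Conic separation of finite sets: the selection criteria with hidden convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two finite sets in $\mathbb R^n$ are to be separated by a revolution cone with apex at the origin. The half-aperture angles that work for a given axis form an interval $[\alpha,\beta]$. Astorino, Gaudioso and Seeger proved that minimizing $\alpha$ and maximizing $\cos\alpha-\cos\beta$ lead to convex programs under suitable separability hypotheses. We determine all the monotone upper semicontinuous criteria $J(\alpha,\beta)$ whose superlevel sets of axes are spherically convex for all data. If a separator with half-aperture angle below $\pi/2$ exists, then each of these criteria has an optimal axis on one and the same curve of least norm solutions. For the criteria $\beta-\lambda\alpha$, with rational unit vectors as data, there is a sharp threshold: the problem is solvable to any accuracy in polynomial time for rational $\lambda\ge1$, and it is NP-hard to approximate within an additive constant for each $\lambda\in[0,1)$. The borderline case is the true angular width of the gap between the sets. For strictly separable data whose inner set is not contained in a ray, the optimal width equals the least angular displacement of the inner set that destroys strict separability.

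*Mathematics Subject Classification:* 90C25, 90C26, 90C60, 52A55.

*Key words:* Conical separation, revolution cone, quasiconvexity, angular margin, least norm problem, NP-hardness.

## 1 Introduction

When two finite sets can be separated by a surface of a prescribed type, there are usually many such surfaces, and a rule is needed for choosing one. The difficulty of the task depends on the rule. For instance, the smallest and the largest separating circle behave quite differently [12], and margin maximization for spheres with a free center has been approached by DC programming [1].

Astorino, Gaudioso and Seeger [2] studied the separation of $\mathcal A=\{a_1,\dots,a_p\}$ and $\mathcal B=\{b_1,\dots,b_q\}$ by a cone
$$\Gamma_0(y,s)=\{x\in\mathbb R^n: s\|x\|=y^Tx\},$$
where the axis $y$ lies in the unit sphere $\mathbb S_n$ of $\mathbb R^n$, $n\ge 2$, and $s\in[0,1]$. A movable apex is treated in [3] and is not considered here. Only the directions of the data matter, so we take the $a_i$ and $b_j$ to be unit vectors, with repetitions allowed. The cone is a *separator* if $a_i^Ty\ge s\ge b_j^Ty$ for all $i,j$. It is a *strict* separator if all these inequalities are strict. Put
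$$\Psi(y)=\min_i a_i^Ty,\qquad \Phi(y)=\max\{0,\max_j b_j^Ty\}.$$
The axes of the separators with $s>0$ form the set
$$Y=\{y\in\mathbb S_n:\ \Psi(y)>0,\ \Psi(y)\ge\Phi(y)\}.$$
For $y\in Y$, let $\alpha(y)=\arccos\Psi(y)$ and $\beta(y)=\arccos\Phi(y)$. The half-aperture angles of the separators with axis $y$ fill the interval $[\alpha(y),\beta(y)]$. We call $W(y)=(\alpha(y),\beta(y))$ the *window* of $y$. It lies in
$$\Delta=\{(\alpha,\beta): 0\le\alpha\le\beta\le\pi/2,\ \alpha<\pi/2\}.$$
A pair $(\alpha',\beta')\in\Delta$ *dominates* $(\alpha,\beta)$ if $\alpha'\le\alpha$ and $\beta'\ge\beta$.

**Definition 1.1.** *A* criterion *is an upper semicontinuous function $J:\Delta\to\mathbb R$ such that $J(P')\ge J(P)$ whenever $P'$ dominates $P$. The associated selection problem is*
$$\text{maximize } J(W(y))\quad\text{subject to } y\in Y. \tag{1}$$

Three criteria appear in [2].

- For $J=-\alpha$ (smallest angle) and $Y\ne\emptyset$, the solution is unique and comes from a convex program [2, Theorems 3.1 and 3.2].
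- For $J=\cos\alpha-\cos\beta$ (most robust separator), the same holds if a strict separator exists [2, Theorems 5.2 and 5.3]. This criterion stands in for the angular width $\beta-\alpha$ of the "no man's land" between the sets.
- For $J=\beta$ (largest angle), only local methods are given.

This paper replaces the two convexity theorems by a characterization. Theorem 2.4 identifies all the criteria for which (1) has spherically convex superlevel sets for all data. Every other criterion has a disconnected superlevel set for some four points in $\mathbb R^3$. Theorem 3.2 solves (1), for all criteria of the first kind and $Y\neq\emptyset$, along a single curve. The smallest angle axis is an endpoint of that curve.

We then consider the family
$$J_\lambda(\alpha,\beta)=\beta-\lambda\alpha,\qquad\lambda\ge0,$$
which runs from the largest angle ($\lambda=0$) through the angular width ($\lambda=1$) to the smallest angle ($\lambda\to\infty$). For rational unit data, Theorems 3.4 and 4.1 place the boundary of polynomial solvability exactly at $\lambda=1$, unless P = NP. Section 5 extends the existence test of [2, Theorem 2.3(a)] to data known up to angular errors smaller than $\pi/2$. It also shows that the most robust separator of [2] may have width of order $\omega^2$ when width $\omega$ is attainable.

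Some ingredients come from elsewhere. Optimization through convex level sets is the quasiconvex programming surveyed by Eppstein [6]. The case $\lambda=1$ was suggested by the classical convexity of the region inside one branch of a hyperbola. The smallest cone enclosing a single set is studied in [11]. The hardness proof uses the standard encoding of Boolean variables by norm maximization over a polytope [4, 8]; see [9] for a related problem on the sphere. The identity between margin and distance to ill-posedness is due to Cheung and Cucker [5] in the case of homogeneous linear inequalities. I know of no earlier classification of criteria or complexity threshold for conic separation.

## 2 Admissible selection criteria

Write $r_+=\max\{0,r\}$, and let $d(x,y)=\arccos x^Ty$ be the angular distance on $\mathbb S_n$. A subset of $Y$ is *spherically convex* if it contains the shortest arc between any two of its points. Note that $Y$ lies in an open hemisphere.

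**Definition 2.1.** *A* basic set *is a set of the form*
$$\{(\alpha,\beta)\in\Delta:\ k_1\sin\alpha+k_2\cos\beta+k_3\sin\beta\le k_0\cos\alpha\},\qquad k_0,k_1,k_2,k_3\ge0. \tag{2}$$
*A criterion $J$ is* admissible *if each set $\{J\ge c\}$ is an intersection of basic sets.*

Fix a criterion $J$ and a level $c$, and put
$$U=\{J\ge c\},\qquad V=\{(\cos\alpha,\cos\beta):(\alpha,\beta)\in U\},\qquad Y_U=\{y\in Y:W(y)\in U\}.$$
The set $U$ is closed in $\Delta$ and stable under domination. Say that $U$ has *property* (C) if $Y_U$ is connected for all data with $n=3$ and $p=q=2$. The empty set counts as connected. By a *sinusoid* we mean a function $A\cos\tau+B\sin\tau$ with $A^2+B^2\le1$.

**Lemma 2.2.** *Suppose that $U$ has property* (C).

*(a) If $(u,v)\in V$ and $1\le\kappa\le1/u$, then $(\kappa u,\kappa v)\in V$.*

*(b) Let $u(\cdot),v(\cdot)$ be sinusoids, and let $\tau_1<0<\tau_2$ with $\tau_2-\tau_1<\pi$. If $(u(\tau),v(\tau)_+)\in V$ for $\tau=\tau_1$ and $\tau=\tau_2$, then the same is true for $\tau=0$.*

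*Proof.* (a) Since $U$ is closed, one may assume $1<\kappa<1/u$. Write $(\kappa u,\kappa v)=(\cos\alpha',\cos\beta')$, so that $0<\alpha'\le\beta'\le\pi/2$. Take the data
$$a_\pm=(\cos\alpha',0,\pm\sin\alpha'),\qquad b_\pm=(\cos\beta',0,\pm\sin\beta').$$
At the two unit vectors $(\kappa^{-1},\pm\sqrt{1-\kappa^{-2}},0)$ one has $(\Psi,\Phi)=(u,v)$, so both lie in $Y_U$. By connectedness, $Y_U$ contains a point $y=(\cos\tau,0,\sin\tau)$. As $\Psi(y)>0$, one can take $|\tau|<\pi/2$. Then
$$\alpha(y)=\alpha'+|\tau|,\qquad \beta(y)=\big|\beta'-|\tau|\big|.$$
The inequality $\alpha(y)\le\beta(y)$ forces $|\tau|\le\beta'$. Hence $(\alpha',\beta')$ dominates $W(y)$ and belongs to $U$.

(b) If $u(\tau)=A\cos\tau+B\sin\tau$, take $a_\pm=(A,B,\pm\sqrt{1-A^2-B^2})$. Define $b_\pm$ from $v$ in the same way. The points $(\cos\tau_k,\sin\tau_k,0)$, $k=1,2$, lie in $Y_U$, and their second coordinates have opposite signs. So $Y_U$ contains a point $y=(y_1,0,y_3)$.

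The vector $(1,0,0)$ is a positive combination of the two points, whence $u(0)>0$. From $0<\Psi(y)\le y_1u(0)$ one gets $y_1>0$. Also $\Phi(y)\ge y_1v(0)_+$. By domination, $y_1\,(u(0),v(0)_+)\in V$. Now apply (a) with $\kappa=1/y_1$. □

The next lemma produces a basic inequality that holds on $U$ and is tight at a prescribed point outside $U$. Given $0<\alpha_0<\beta_0<\pi/2$, put $\xi_0=\tan\alpha_0/\tan\beta_0$ and
$$\begin{aligned}
F_\xi(\alpha,\beta)&=\cos\beta-\cos\beta_0\cos(\alpha-\alpha_0)+\xi\sin\beta_0\sin(\alpha-\alpha_0), &&\xi_0\le\xi\le1,\\
H_\xi(\alpha,\beta)&=\cos\alpha_0\cos(\beta-\beta_0)-\xi\sin\alpha_0\sin(\beta-\beta_0)-\cos\alpha, &&0\le\xi\le1.
\end{aligned}$$
The sets $\{F_\xi\le0\}$ and $\{H_\xi\le0\}$ are basic. Indeed, after expansion, the only coefficients whose signs are not evident are
$$\xi\sin\beta_0\cos\alpha_0-\cos\beta_0\sin\alpha_0\quad\text{and}\quad\cos\alpha_0\sin\beta_0-\xi\sin\alpha_0\cos\beta_0.$$
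They multiply $\sin\alpha$ in $F_\xi$ and $\sin\beta$ in $H_\xi$, respectively, and are nonnegative in the stated ranges.

**Lemma 2.3.** *If $U$ has property* (C) *and $P_0=(\alpha_0,\beta_0)\notin U$, then one of the functions $F_\xi$, $H_\xi$ is nonpositive on $U$.*

*Proof.* A *violation* of one of these functions is a point $(\alpha,\beta)\in U$ where it is positive. To $F_\xi$ associate
$$\tau=\alpha-\alpha_0,\qquad u(\tau)=\cos(\alpha_0+\tau),\qquad v(\tau)=\cos\beta_0\cos\tau-\xi\sin\beta_0\sin\tau,$$
and to $H_\xi$ associate
$$\tau=\beta-\beta_0,\qquad u(\tau)=\cos\alpha_0\cos\tau-\xi\sin\alpha_0\sin\tau,\qquad v(\tau)=\cos(\beta_0+\tau).$$
In both cases $u$ and $v$ are sinusoids, and $(u(0),v(0))=(\cos\alpha_0,\cos\beta_0)\notin V$. At a violation, $u(\tau)\ge\cos\alpha$ and $v(\tau)_+\le\cos\beta$. Therefore $(u(\tau),v(\tau)_+)\in V$, and in particular $\tau\ne0$. Call the violation *left* if $\tau<0$ and *right* if $\tau>0$. We record four facts.

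(i) No function has both a left and a right violation. This follows from Lemma 2.2(b), since two values of $\tau$ differ by at most $\pi/2$.

(ii) $F_{\xi_0}$ has no right violation. For this function $v=(\cos\beta_0/\cos\alpha_0)\,u$. At a right violation $0<u(\tau)<u(0)$, and Lemma 2.2(a) would give $P_0\in U$.

(iii) $H_0$ has no left violation. At such a point $u(\tau)<\cos\alpha_0$ and $v(\tau)>\cos\beta_0$, so $P_0$ would dominate a point of $U$.

(iv) A right violation of $H_1$ is a right violation of $F_1$. To see this, put $\omega=\beta_0-\alpha_0$, so that
$$H_1=\cos(\beta-\omega)-\cos\alpha,\qquad F_1=\cos\beta-\cos(\alpha+\omega).$$
If $\beta>\beta_0$ and $H_1>0$, then $\alpha_0<\beta-\omega<\alpha$. Since $\alpha+\omega<\pi$, this gives $F_1>0$.

Within each family, the parameters $\xi$ admitting a left violation and those admitting a right violation form two relatively open sets, which are disjoint by (i). If they cover the parameter interval, then one of them is the whole interval.

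Suppose that $F_1$ has no left violation. By (ii), the two sets do not cover $[\xi_0,1]$, so some $F_\xi$ has no violation. Suppose instead that $F_1$ has a left violation. By (i) and (iv), $H_1$ has no right violation. By (iii), the two sets do not cover $[0,1]$, so some $H_\xi$ has no violation. □

We can now prove the main result.

**Theorem 2.4.** *For a criterion $J$, the following conditions are equivalent:*

*(a) $J$ is admissible.*

*(b) In every dimension and for all data, each set $\{y\in Y:J(W(y))\ge c\}$ is spherically convex.*

*(c) For all data with $n=3$ and $p=q=2$, each of these sets is connected.*

*Proof.* (a) ⇒ (b). Let $U=\{J\ge c\}$, let $y',y''\in Y_U$, and let $y$ be a unit vector that is a positive combination of $y'$ and $y''$. Since $\Psi$ is superlinear and $\Phi$ is sublinear, $y\in Y$. Choose $a\in\mathcal A$ and $b\in\mathcal B$ with $\Psi(y)=a^Ty$ and $\Phi(y)=(b^Ty)_+$. For $x\in Y$, put
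$$W_{ab}(x)=\big(\arccos a^Tx,\ \arccos(b^Tx)_+\big).$$
This pair dominates $W(x)$, and $W_{ab}(y)=W(y)$. In particular, $W_{ab}(y')$ and $W_{ab}(y'')$ lie in $U$.

Consider a basic set (2) containing $U$. The function
$$h(x)=k_1\operatorname{dist}(x,\mathbb Ra)+k_2(b^Tx)_++k_3\operatorname{dist}(x,\mathbb R_+b)-k_0a^Tx$$
is sublinear on $\mathbb R^n$. For $x\in Y$, one has $h(x)\le0$ exactly when $W_{ab}(x)$ lies in (2). Thus $h(y')\le0$ and $h(y'')\le0$, whence $h(y)\le0$. So $W(y)$ lies in every basic set containing $U$, and therefore in $U$.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). The empty set is basic, so let $U=\{J\ge c\}$ be nonempty. Given $Q=(\alpha_1,\beta_1)\in\Delta\setminus U$, we need a basic set that contains $U$ and misses $Q$.

Suppose first that $\alpha_1>0$ and $\beta_1<\pi/2$. For small $\varepsilon>0$, Lemma 2.3 applies to $P_0=(\alpha_1-\varepsilon,\beta_1+\varepsilon)$. The basic set that it provides misses $Q$, because
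$$F_\xi(Q)=(1+\xi)\sin\beta_0\sin\varepsilon>0,\qquad H_\xi(Q)=(1+\xi)\sin\alpha_0\sin\varepsilon>0.$$

Suppose next that $\beta_1=\pi/2$. Since $(0,\pi/2)\in U$, one has $\alpha_1>0$, and there is $\alpha'<\alpha_1$ with $(\alpha',\pi/2)\notin U$. The basic set $\{\sin\alpha\le\tan\alpha'\cos\alpha\}$ contains $U$ and misses $Q$.

Suppose finally that $\alpha_1=0$ and $\beta_1<\pi/2$. Choose $\beta'\in(\beta_1,\pi/2)$ with $(0,\beta')\notin U$. If $(u,v)\in V$, then $(1,v/u)\in V$ by Lemma 2.2(a), so $v/u<\cos\beta'$. The basic set $\{\cos\beta\le\cos\beta'\cos\alpha\}$ contains $U$ and misses $Q$. □

For examples, it is convenient to use the coordinates
$$g=\tan\alpha,\qquad t=\cos\beta/\cos\alpha,$$
which map $\Delta$ homeomorphically onto the strip $\Sigma=[0,\infty)\times[0,1]$. Let $\hat J$ denote $J$ in these coordinates. For every criterion, $\hat J$ is nonincreasing in $t$. For an admissible criterion, it is also nonincreasing in $g$, by Theorem 2.4 and Lemma 2.2(a).

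**Proposition 2.5.** *If $\hat J$ is continuous, quasiconcave and nonincreasing in each variable, then $J$ is admissible. The criteria $-\alpha$, $\cos\alpha-\cos\beta$ and $J_\lambda$ with $\lambda\ge1$ have these properties. For $0\le\lambda<1$, the criterion $J_\lambda$ is not admissible.*

*Proof.* Let $K=\{\hat J\ge c\}$ be nonempty, let $Q\in\Sigma\setminus K$, and let $P$ be the point of $K$ nearest to $Q$. Both coordinates of $Q-P$ are nonnegative, since otherwise one could lower a coordinate of $P$ and come nearer to $Q$. The half-plane $(Q-P)^T(x-P)\le0$ contains $K$ and misses $Q$. It has the form $k_1g+k_2t\le k_0$ with nonnegative coefficients, which is (2) with $k_3=0$. This proves the first assertion.

The first two examples are $-\arctan g$ and $(1-t)/\sqrt{1+g^2}$, for which the properties are clear. For fixed $t$ and $\alpha>0$, one has $d\beta/d\alpha=t\sin\alpha/\sin\beta\le1$. So $\hat J_\lambda$ is nonincreasing in $g$ for $\lambda\ge1$, and strictly decreasing in $g$ for $\lambda>1$.

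For $0<c\le\pi/2$, the inequality $J_1\ge c$ reads $t\le\cos c-g\sin c$. The other superlevel sets of $\hat J_1$ are $\Sigma$ or empty. Hence $\hat J_1$ is quasiconcave.

Let $\lambda>1$ and $\alpha_c=(-c/(\lambda-1))_+$. The inequality $J_\lambda\ge c$ holds automatically if $\alpha<\alpha_c$, and it fails if $\lambda\alpha+c>\pi/2$. On the remaining interval of values of $\alpha$, it reads
$$t\le T(g):=\frac{\cos(\lambda\alpha+c)}{\cos\alpha}.$$
There $\alpha\le\lambda\alpha+c\le\pi/2$, and differentiation gives
$$\begin{aligned}
T'(g)&=\sin\alpha\cos(\lambda\alpha+c)-\lambda\cos\alpha\sin(\lambda\alpha+c)\le0,\\
T''(g)&=(1-\lambda^2)\cos^3\alpha\,\cos(\lambda\alpha+c).
\end{aligned}\tag{3}$$
Thus $T$ is nonincreasing and strictly concave. Moreover, $T(\tan\alpha_c)=1$ if $0<\alpha_c<\pi/2$. So $\{\hat J_\lambda\ge c\}$ is the part of $\Sigma$ under the graph of a concave function on an interval, and is convex.

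Finally, $\hat J_\lambda(g,1)=(1-\lambda)\arctan g$ increases with $g$ if $\lambda<1$. This rules out admissibility. □

## 3 Computing an optimal separator

For $t\in[0,1]$, consider the polyhedron
$$\Pi(t)=\{w\in\mathbb R^n:\ a_i^Tw\ge1\text{ for all }i,\ \ b_j^Tw\le t\text{ for all }j\}.$$
One has $Y\ne\emptyset$ if and only if $\Pi(1)\ne\emptyset$. Assume that this is so, and let $t_0$ be the least $t\ge0$ with $\Pi(t)\neq\emptyset$. For $t\in[t_0,1]$, let $w(t)$ be the least norm point of $\Pi(t)$, and put
$$f(t)=\|w(t)\|^2,\qquad\gamma(t)=\sqrt{f(t)-1},\qquad y_t=w(t)/\|w(t)\|.$$
Finally, let $t_1=\Phi(w(1))\in[t_0,1]$. The curve $t\mapsto y_t$ does not depend on any criterion.

**Lemma 3.1.** *(a) The function $w$ is continuous and piecewise affine on $[t_0,1]$, and constant on $[t_1,1]$.*

*(b) For $t\in[t_0,t_1]$, the axis $y_t$ lies in $Y$ and its window has coordinates $(\gamma(t),t)$.*

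*(c) The function $\gamma$ is convex and strictly decreasing on $[t_0,t_1]$.*

*(d) Let $y\in Y$ have a window with coordinates $(g,t)$, and put $\bar t=\min\{t,t_1\}$. Then $\bar t\ge t_0$ and $\gamma(\bar t)\le g$. The equality $\gamma(\bar t)=g$ holds only if $y=y_{\bar t}$.*

*Proof.* (a) Write the constraints as $Cw\ge r(t)$, with $r$ affine. By the Karush–Kuhn–Tucker (KKT) conditions and Carathéodory's theorem, for each $t$ there is a set $I$ of linearly independent rows such that
$$w(t)=C_I^T(C_IC_I^T)^{-1}r_I(t),\qquad (C_IC_I^T)^{-1}r_I(t)\ge0. \tag{4}$$
For fixed $I$, the values of $t$ at which this vector is feasible and these multipliers are nonnegative form a closed interval, and on that interval the vector is optimal. Finitely many such intervals cover $[t_0,1]$. For $t\ge t_1$, one has $w(1)\in\Pi(t)\subseteq\Pi(1)$, so $w(t)=w(1)$.

(b) Since $t\ge0$, the point $w/\Psi(w)$ lies in $\Pi(t)$ whenever $w$ does. Hence $\Psi(w(t))=1$. Suppose that $\Phi(w(t))<t\le t_1$. Then no constraint involving a $b_j$ is active, so $w(t)$ minimizes the norm under the constraints $a_i^Tw\ge1$ alone. This gives $w(t)=w(1)$ and $t_1<t$, a contradiction. Thus $\Phi(w(t))=t$, and (b) follows.

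(c) By (b), the points $w(t)$, $t\in[t_0,t_1]$, are distinct. As the polyhedra increase with $t$ and least norm points are unique, $\gamma$ is strictly decreasing.

Let $t=(1-\theta)t'+\theta t''$ and $x=(1-\theta)w(t')+\theta w(t'')$, with $\theta\in[0,1]$. Then $x\in\Pi(t)$. Choose $i$ with $a_i^Tx=\Psi(x)\ge1$. Since $a_i^Tw(t')\ge1$, one has $\operatorname{dist}(w(t'),\mathbb Ra_i)\le\gamma(t')$, and likewise for $t''$. Using $x/\Psi(x)\in\Pi(t)$, one gets
$$\gamma(t)\le\sqrt{\|x/\Psi(x)\|^2-1}=\frac{\operatorname{dist}(x,\mathbb Ra_i)}{\Psi(x)}\le(1-\theta)\gamma(t')+\theta\gamma(t'').$$

(d) The point $y/\Psi(y)$ lies in $\Pi(t)$ and has squared norm $1+g^2$, while $w(t)=w(\bar t)$. □

For a criterion $J$, write $\varphi(t)=J(W(y_t))=\hat J(\gamma(t),t)$ on $[t_0,t_1]$. Let $\omega_*$ denote the optimal value of (1) for the angular width $J_1$. It is positive exactly when a strict separator exists. By the triangle inequality, $\omega_*\le\min_{i,j}d(a_i,b_j)$.

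**Theorem 3.2.** *Suppose that $Y\ne\emptyset$ and that $J$ is admissible.*

*(a) The function $\varphi$ is quasiconcave and attains its maximum. If $t$ maximizes $\varphi$, then $y_t$ solves (1).*

*(b) The solution of (1) is unique for $J=-\alpha$, where it equals $y_{t_1}$, and for $J=J_\lambda$ with $\lambda>1$.*

*(c) The solution is unique for $J=J_1$, provided that $0<\omega_*<\min_{i,j}d(a_i,b_j)$.*

*Proof.* (a) Since $\hat J$ is nonincreasing in both variables, Lemma 3.1(d) gives
$$J(W(y))\le\varphi(\bar t)\quad\text{for all }y\in Y. \tag{5}$$
The function $\varphi$ is upper semicontinuous on a compact interval, so it has a maximizer, and (5) shows that the corresponding axis solves (1).

Let $t'<t<t''$ and $c=\min\{\varphi(t'),\varphi(t'')\}$. By Theorem 2.4, $J\circ W\ge c$ on the arc from $y_{t'}$ to $y_{t''}$. This arc contains a point with $\Phi/\Psi=t$. Hence $\varphi(t)\ge c$ by (5).

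(b) For these criteria $\hat J$ is strictly decreasing in $g$. By Lemma 3.1(d), every solution is then of the form $y_t$. For $J=-\alpha$, Lemma 3.1(c) leaves only $t=t_1$.

For $J_\lambda$, suppose that $t'\ne t''$ are both optimal, with value $c$. The level set $\{\hat J_\lambda=c\}$ is the graph of the strictly concave function $T$ in (3). So $\hat J_\lambda>c$ at the midpoint of $(\gamma(t'),t')$ and $(\gamma(t''),t'')$. The convexity of $\gamma$ gives $\varphi((t'+t'')/2)>c$, which is impossible.

(c) If there are two solutions, then the arc joining them consists of solutions, by Theorem 2.4. On some nontrivial subarc, $\Psi(y)=a_i^Ty$ and $\Phi(y)=b^Ty$ for a fixed $i$ and a fixed $b\in\mathcal B\cup\{0\}$. There
$$(a_i^Ty,\ b^Ty)=\big(\cos\alpha(y),\ \cos(\alpha(y)+\omega_*)\big).$$
Fix an orthonormal basis of the plane of the arc. Let $R$ be the $2\times2$ matrix whose rows are the projections of $a_i$ and $b$ onto this plane. Let $S$ be the invertible matrix with rows $(1,0)$ and $(\cos\omega_*,-\sin\omega_*)$. Then $S^{-1}R$ maps a nontrivial arc of the unit circle into the unit circle, and is therefore orthogonal.

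It follows that $RR^T=SS^T$. The two projections are thus unit vectors with inner product $\cos\omega_*$. Hence $b=b_j$ for some $j$, both $a_i$ and $b_j$ lie in the plane, and $d(a_i,b_j)=\omega_*$. This contradicts the hypothesis. □

Some restriction is needed in (c). If $\mathcal A$ and $\mathcal B$ each have a single direction, at an acute angle, then an arc of the great circle through them consists of solutions.

### 3.1 Dual interpretation and a bisection algorithm

The KKT conditions for $w(t)$ provide multipliers $\mu_i,\nu_j\ge0$ such that
$$w(t)=\sum_i\mu_ia_i-\sum_j\nu_jb_j,\qquad f(t)=M-tN, \tag{6}$$
where $M=\sum_i\mu_i$ and $N=\sum_j\nu_j$. The two sums tell on which side of $t$ the optimum lies.

**Theorem 3.3.** *Suppose that $Y\ne\emptyset$.*

*(a) For $t\in[t_0,1]$,*
$$\cos\alpha(y_t)=\min\Big\{\Big\|\sum_i\mu_i'a_i-\sum_j\nu_j'b_j\Big\|:\ \mu',\nu'\ge0,\ \sum_i\mu_i'-t\sum_j\nu_j'=1\Big\},$$
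*and the vector of least norm has direction $y_t$.*

*(b) Let $J=J_\lambda$ with $\lambda\ge1$, and let $t_0<t<t_1$. For any multipliers in (6), put*
$$D=\lambda N\sqrt{f(t)-t^2}-M\sqrt{f(t)-1}.$$
*Then $\varphi(t')>\varphi(t)$ implies $(t'-t)D>0$. In particular, $y_t$ solves (1) if*
$$\lambda N\sin\beta(y_t)=M\sin\alpha(y_t).$$

*Proof.* (a) Every vector $x$ competing in the minimum satisfies $x^Tw(t)\ge1$. So $\|x\|\ge1/\|w(t)\|=\cos\alpha(y_t)$, with equality only for $x=w(t)/f(t)$. This vector does compete, by (6).

(b) Write $f=f(t)$, $\gamma=\gamma(t)$ and $h=\sqrt{f-t^2}$. By Lemma 3.1(c), $\gamma>0$, so $P=(\gamma,t)$ is interior to $\Sigma$. For every $t''\in[t_0,t_1]$, (6) gives $w(t)^Tw(t'')\ge M-t''N$. Therefore
$$f(t'')\ge2w(t)^Tw(t'')-f\ge f-2N(t''-t).$$
Letting $t''\to t$ and using the convexity of $\gamma(\cdot)$, one sees that $-N/\gamma$ is a subgradient of $\gamma(\cdot)$ at $t$. The partial derivatives of $\hat J_\lambda$ at $P$ are
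$$\partial_g\hat J_\lambda=-\frac1f\Big(\lambda-\frac{t\gamma}h\Big)<0,\qquad\partial_t\hat J_\lambda=-\frac1h.$$

Let $\varphi(t')>\varphi(t)$ and $P'=(\gamma(t'),t')$. The convex set $\{\hat J_\lambda\ge\varphi(t)\}$ lies in the half-plane $\nabla\hat J_\lambda(P)^T(x-P)\ge0$. By continuity it contains $P'+(\varepsilon,0)$ for small $\varepsilon>0$. Consequently,
$$0<\nabla\hat J_\lambda(P)^T(P'-P)\le(t'-t)\Big(-\frac N\gamma\,\partial_g\hat J_\lambda+\partial_t\hat J_\lambda\Big)=\frac{(t'-t)D}{f\gamma h},$$
where the last equality uses $M=f+tN$. The balance equation in the statement is $D=0$ divided by $\sqrt f$. □

Theorem 3.2(b) for $J=-\alpha$, together with Theorem 3.3(a) at $t=1$, recovers the uniqueness and duality results of [2, Theorems 3.1 and 3.2]. When a strict separator exists, the robust axis of [2, Theorem 5.2] lies on the same curve, by Proposition 2.5 and Theorem 3.2(a).

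**Theorem 3.4.** *There is an algorithm with the following properties. Its input consists of rational unit vectors $a_i,b_j$ and rational numbers $\lambda\ge1$ and $\varepsilon\in(0,1)$. It decides whether $Y$ is empty. If $Y\ne\emptyset$, it returns a rational vector whose direction lies in $Y$, within angle $\varepsilon$ of a solution of (1) for $J_\lambda$. The value of this direction is within $(1+\lambda)\varepsilon$ of the optimum. The running time is polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Rational convex quadratic programs can be solved exactly in polynomial time [10]. Proceed as follows.

- *Step 0.* Test whether $\Pi(1)$ is empty, and compute $t_0$, by linear programming. Compute $w(1)$ and $t_1$. If $t_0=t_1$, return $w(1)$. Otherwise set $[l,r]=[t_0,t_1]$.
- *Step 1.* At $t=(l+r)/2$, compute $w(t)$, and find multipliers in (6) by linear programming. Determine the sign of $D$ by comparing the rational numbers $\lambda^2N^2(f(t)-t^2)$ and $M^2(f(t)-1)$.
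- *Step 2.* If $D=0$, return $w(t)$. If $D>0$, set $l=t$. If $D<0$, set $r=t$. Go back to Step 1.

By Theorem 3.3(b), the interval $[l,r]$ always contains a maximizer of $\varphi$. By (4) and Cramer's rule, $w(\cdot)$ has a Lipschitz constant $2^{\operatorname{poly}(L)}$, where $L$ is the length of the data. Also $\|w(t)\|\ge1$. So after $\operatorname{poly}(L)+O(\log(1/\varepsilon))$ rounds one can stop and return $w(l)$, whose direction is within angle $\varepsilon$ of a solution. All numbers have polynomial length. The bound on the value holds because $\alpha$ and $\beta$ are 1-Lipschitz with respect to $d$. □

## 4 The largest angle separator and the range $\lambda<1$

Proposition 2.5 shows that convexity is lost as soon as $\lambda$ drops below $1$. We now show that efficient approximation is lost at the same point.

We use the following result of Feige [7, Proposition 2.1.2]. Consider formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

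**Theorem 4.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for each fixed $\lambda\in[0,1)$, it is NP-hard to approximate the optimal value of (1) for $J_\lambda$ within the additive error $(1-\lambda)\varepsilon_0$. This holds even for rational unit data with $p=2$ that admit a strict separator.*

*Proof.* Take a formula as above, with $m$ variables and $5m/3$ clauses. We may assume that $m$ is large. If a clause involves the variables $l_1,l_2,l_3$ with signs $\sigma_1,\sigma_2,\sigma_3$, associate to it the unit vector
$$-\tfrac13(2\sigma_1e_{l_1}+2\sigma_2e_{l_2}+\sigma_3e_{l_3})\in\mathbb R^m.$$
Let $\mathcal V$ consist of these vectors and of $\pm e_1,\dots,\pm e_m$, and put
$$K=\{x\in\mathbb R^m: v^Tx\le1\text{ for all }v\in\mathcal V\}\subseteq[-1,1]^m.$$
A satisfying assignment in $\{\pm1\}^m$ lies in $K$. So $\max_K\|x\|^2=m$ for a satisfiable formula.

In the other case, let $x\in K$. Its sign vector, with zeros counted as $+1$, violates at least $5\delta m/3$ clauses. For each of these clauses, $2|x_{l_1}|+2|x_{l_2}|+|x_{l_3}|\le3$, and hence
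$$\sum_{k=1}^3(1-x_{l_k}^2)\ge\sum_{k=1}^3(1-|x_{l_k}|)\ge1.$$
Each variable occurs five times, so summation gives $\|x\|^2\le(1-\delta/3)m$.

Now put
$$\tau=\frac12+\frac5{8\lceil\sqrt m\,\rceil},\qquad c_m=\frac{1-\tau^2}{1+\tau^2},\qquad s_m=\frac{2\tau}{1+\tau^2},\qquad h=\frac35-c_m.$$
Then $c_m,h>0$ for large $m$. As $m\to\infty$, one has $h\to0$ and $\sqrt m\,h/s_m\to1$. Define rational unit vectors in $\mathbb R\times\mathbb R\times\mathbb R^m$ by
$$a_\pm=(3/5,\pm4/5,0),\qquad b_v=(c_m,0,s_mv)\quad(v\in\mathcal V).$$
The first coordinate vector is the axis of a strict separator.

Every $y\in Y$ is a positive multiple of a vector $z=(1,\zeta,x)$, and
$$\Psi(z)=\tfrac35-\tfrac45|\zeta|,\qquad\Phi(z)=c_m+s_m\max_{v\in\mathcal V}v^Tx\ge c_m.$$
The condition $\Phi(z)\le\Psi(z)$ implies $x\in(h/s_m)K$ and $|\zeta|\le5h/4$, and it places both $\Phi(z)$ and $\Psi(z)$ in $[3/5-h,\,3/5]$. Conversely, every $x\in(h/s_m)K$ yields a point of $Y$ on taking $\zeta=0$.

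Let $\theta(r)=\arccos\big(3/(5\sqrt{1+r})\big)$, an increasing function of $r\ge 0$. Since $\arccos$ is Lipschitz on $[0,3/5]$, both $\alpha(y)$ and $\beta(y)$ equal $\theta(\|x\|^2)+O(h)$, uniformly on $Y$. The optimal value of (1) is therefore
$$(1-\lambda)\,\theta\Big(\frac{h^2}{s_m^2}\max_K\|x\|^2\Big)+O(h).$$
This is $(1-\lambda)\theta(1)+o(1)$ for satisfiable formulas, and at most $(1-\lambda)\theta(1-\delta/3)+o(1)$ in the other case. The theorem follows with $\varepsilon_0=\frac13\big(\theta(1)-\theta(1-\delta/3)\big)$. □

**Remark 4.2.** For the data just constructed, $\Psi(y)=\Phi(y)=0$ forces $y=0$, so $Y$ contains the axes of all separators. The case $\lambda=0$ thus shows that the largest half-aperture angle sought in [2, Section 4] is NP-hard to approximate within $\varepsilon_0$. We do not claim hardness for every inadmissible criterion.

## 5 The widest no man's land

By [2, Theorem 2.3(a)], a strict separator exists if and only if
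$$\operatorname{co}\{a_1,\dots,a_p\}\cap\operatorname{co}\{0,b_1,\dots,b_q\}=\emptyset. \tag{7}$$
Suppose now that each data point is only known to lie in a cap $C(x,r)=\{z\in\mathbb S_n:d(x,z)\le r\}$. The next theorem says that if every realization has its own strict separator, then one cone serves for all realizations. Caps of positive radius are not convex subsets of $\mathbb R^n$, so ordinary convex separation does not give this directly.

**Theorem 5.1.** *Let $\rho_i,\sigma_j\in[0,\pi/2)$. The following conditions are equivalent:*

*(a) There is $(y,s)\in\mathbb S_n\times[0,1]$ such that $y^Tx>s$ on every cap $C(a_i,\rho_i)$ and $y^Tx<s$ on every cap $C(b_j,\sigma_j)$.*

*(b) Condition (7) holds for every choice of points $a_i'\in C(a_i,\rho_i)$ and $b_j'\in C(b_j,\sigma_j)$.*

*Proof.* Clearly (a) implies (b). Assume (b), and consider the numbers $\kappa\in[0,1]$ for which (a) holds with the radii $\kappa\rho_i,\kappa\sigma_j$. They form a relatively open interval containing $0$. If (a) fails, this interval is $[0,\kappa_*)$ for some $\kappa_*\in(0,1]$. From now on, all caps have their radii multiplied by $\kappa_*$.

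By compactness, there is $(y,s)\in\mathbb S_n\times[0,1]$ such that $\ell(x)=y^Tx-s$ is nonnegative on the $\mathcal A$-caps and nonpositive on the $\mathcal B$-caps. Put $\theta=\arccos s$ and $E=\{x\in\mathbb S_n:\ell(x)=0\}$.

We claim that each cap meets $E$ in at most one point. This is clear if $\theta=0$, so let $\theta>0$. Then
$$d(y,a_i)+\kappa_*\rho_i\le\theta\le d(y,b_j)-\kappa_*\sigma_j\quad\text{for all }i,j.$$
If the cap around $b_j$ meets $E$ at $z$, then
$$d(y,b_j)=d(y,z)+d(z,b_j)=\theta+\kappa_*\sigma_j<\pi.$$
So $z$ is the point at distance $\theta$ from $y$ on the unique shortest arc from $y$ to $b_j$.

If the cap around $a_i$ meets $E$ at $z$, then similarly $a_i$ lies on the shortest arc from $y$ to $z$. This determines $z$ unless $a_i=y$. In that exceptional case the cap equals $C(y,\theta)$, and $\theta=\kappa_*\rho_i<\pi/2$. By (b), no $\mathcal B$-cap meets this cap. A slight increase of $\theta$ then gives (a) at $\kappa_*$, a contradiction. The claim is proved.

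In each cap choose its point in $E$, if there is one, and its center otherwise. By (b) and the criterion (7), the chosen points have a strict separator $(y',s')$. Put $\ell'(x)=y'^Tx-s'$. On each $\mathcal A$-cap, $\ell\ge0$, and $\ell'>0$ wherever $\ell=0$. By compactness, $\ell+\varepsilon\ell'>0$ on these caps for all small $\varepsilon>0$. Likewise, $\ell+\varepsilon\ell'<0$ on the $\mathcal B$-caps.

Divide $(y+\varepsilon y',\,s+\varepsilon s')$ by $\|y+\varepsilon y'\|$. The resulting coefficient is nonnegative, and it is less than $1$ because $\ell+\varepsilon\ell'$ is positive at $a_1$. So (a) holds at $\kappa_*$, which is again a contradiction. □

**Corollary 5.2.** *Suppose that a strict separator exists and that the $a_i$ are not all equal. Then*
$$\omega_*=\min\Big\{\max_i d(a_i,a_i'):\ a_i'\in\mathbb S_n,\ \ \operatorname{co}\{a_1',\dots,a_p'\}\cap\operatorname{co}\{0,b_1,\dots,b_q\}\ne\emptyset\Big\}.$$

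*Proof.* The value $\omega_*$ is attained by Theorem 3.2, and $\alpha>0$ on $Y$. Hence $\omega_*<\pi/2$. Take $\rho_i=\rho\in[0,\pi/2)$ and $\sigma_j=0$. Condition (a) of Theorem 5.1 says that $\alpha(y)+\rho<\beta(y)$ for some $y\in Y$, that is, $\rho<\omega_*$. So condition (b) holds for $\rho<\omega_*$ and fails for $\rho=\omega_*$. □

Under these hypotheses the angular width measures exactly the resistance to perturbations of $\mathcal A$. The last result quantifies what is lost by maximizing $\cos\alpha-\cos\beta$ in its place.

**Proposition 5.3.** *Suppose that a strict separator exists, and let $\bar y$ maximize $\cos\alpha-\cos\beta$ on $Y$. Then*
$$\beta(\bar y)-\alpha(\bar y)\ge1-\cos\omega_*.$$
*The quadratic order of this bound is sharp. For every small $\eta>0$, there are data in $\mathbb R^3$ with $\omega_*=\eta$ and $\beta(\bar y)-\alpha(\bar y)=\eta^2+O(\eta^4)$.*

*Proof.* Let $(\alpha_*,\alpha_*+\omega_*)$ be a widest window. Since the sine increases on $[0,\pi/2]$,
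$$\beta(\bar y)-\alpha(\bar y)\ge\cos\alpha(\bar y)-\cos\beta(\bar y)\ge\cos\alpha_*-\cos(\alpha_*+\omega_*)\ge1-\cos\omega_*.$$

For the example, let $c=\cos\eta>1/2$. Take all $a_i$ equal to $e_1$, and
$$b_\pm=\big(c,\ c-1,\ \pm\sqrt{2c(1-c)}\big).$$
The axis $e_1$ has window $(0,\eta)$, and $d(e_1,b_\pm)=\eta$. Hence $\omega_*=\eta$. On the other hand, for $y\in\mathbb S_3$,
$$\Psi(y)-\Phi(y)\le(1-c)(y_1+y_2)\le\sqrt2\,(1-c),$$
with equality throughout exactly at $\bar y=(1,1,0)/\sqrt2$. The width at this axis is
$$\arccos\frac{2c-1}{\sqrt2}-\frac\pi4=2(1-c)+O\big((1-c)^2\big)=\eta^2+O(\eta^4).\qquad\square$$
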